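\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}

\title{Exact Shortest Paths in High-Dimensional Acyclic Graphs of Convex Sets with Smooth, Randomly Perturbed Lengths}
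\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shortest-path problem in a graph of convex sets is NP-hard, and yet large instances in high dimensions are routinely solved.
We prove that a broad class of these problems becomes tractable when an independent random constant is added to each edge length.
Let the graph be acyclic, with edge set $\cE$ and at most $K$ edges per path.
Let the sets have diameter at most $D$, and let the convex edge lengths be finite with $\beta$-Lipschitz gradient.
Under Laplace noise of scale $\sigma$, the expected number of paths from the source that are optimal for some endpoint is at most $|\cE| K^{2\beta D^2/\sigma}$, whatever the dimension and the shape of the sets.
We give an algorithm that always solves the perturbed problem exactly and, for bounded $\beta D^2/\sigma$, uses polynomially many convex programs with high probability.
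Similar bounds hold for Gaussian noise on graphs of bounded degree, and for any noise of bounded density on layered graphs of bounded width.
Unless $\mathrm{NP}=\mathrm{RP}$, the noise scale cannot be reduced to $K^{-\varepsilon}$, and the Lipschitz gradient cannot be weakened to a H\"older one.
We apply these results to the control of fully actuated hybrid systems with position constraints and random switching costs.
\end{abstract}

\noindent\textbf{Key words.} Shortest-path problem, graphs of convex sets, smoothed analysis, dynamic programming, optimal control.

\smallskip
\noindent\textbf{MSC codes.} 68Q87, 90C11, 90C25, 90C35, 90C39.

\section{Introduction}
\label{sec:intro}

In a Graph of Convex Sets (GCS), each vertex carries a point that can move within a convex set, and each edge charges a convex function of the two points it joins.
The Shortest-Path Problem (SPP) in GCS asks for the best choice of a path together with the points along it.
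Marcucci, Umenberger, Parrilo, and Tedrake~\cite{gcs} introduced this problem and formulated it as a Mixed-Integer Convex Program (MICP).
Their approach has since become a common tool in motion planning and hybrid control~\cite{planning,gcsstar,ixg}.

The appeal of the method is that it finds global optima in spaces that are too large to be discretized.
The evidence for this, however, is experimental.
The problem is NP-hard and the convex relaxation of the MICP can be arbitrarily loose~\cite{gcs}.
This leaves a basic question open: is there a broad class of instances, with no bound on the dimension, on which a global optimum can provably be found in polynomial time?

We answer this question for acyclic graphs with smooth edge lengths, in the framework of smoothed analysis~\cite{spielman}.
An adversary chooses the graph, the dimension, the sets, and the lengths.
Then each edge receives an independent random \emph{toll}, and we must solve the resulting problem exactly.
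We show that this takes polynomially many convex programs as soon as the scale $\sigma$ of the tolls is a fixed fraction of $\beta D^2$, where $\beta$ bounds the curvature of the lengths and $D$ bounds the diameter of the sets.
The degree of the polynomial depends on this fraction.
The values and the slopes of the lengths play no role, so the tolls can be negligible compared to the lengths themselves.

The reason is a balance between two effects.
If two paths share their last $j$ edges, then the position of the endpoint can change their cost difference only by $O(\beta D^2/j)$.
On the other hand, we show that the expected number of paths that remain competitive is at most exponential in the \emph{sum} of these margins, divided by $\sigma$.
The sum is harmonic, and the result is a polynomial.

\subsection{Contributions}

Our main result is Theorem~\ref{th:main}.
Its ingredients and complements are the following.

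\subsubsection*{Noise threshold (Section~\ref{sec:complexity})}
We measure the smoothness of the lengths with an exponent $\alpha\in[1,2]$, which is $1$ for Lipschitz functions and $2$ for functions with Lipschitz gradient.
With the other constants fixed, the problem is tractable at noise scale $K^{2-\alpha}$, where $K$ is the largest number of edges in a path.
Unless $\mathrm{NP}=\mathrm{RP}$, it is not tractable at scale $K^{2-\alpha-\varepsilon}$ for any $\varepsilon>0$.
Thus $\alpha=2$ is exactly the exponent at which constant noise suffices.

\subsubsection*{Exact algorithm (Sections~\ref{sec:exchange} and~\ref{sec:algorithm})}
We prove an exchange inequality for trajectories through a common sequence of convex sets.
It needs neither strong convexity nor any regularity of the sets.
It lets us certify that a path is worse than another at every endpoint by comparing two scalars.
The resulting dynamic program accesses the sets only by solving convex programs along fixed paths.

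\subsubsection*{Number of optimal paths (Section~\ref{sec:analysis})}
We bound the expected number of paths that survive these comparisons, under three noise models.
For $\alpha=2$ and a fixed noise level, the cost-to-come function is then the minimum of polynomially many convex functions with high probability.
We also show that the degree of this polynomial must grow at least like $\sqrt{\beta D^2/\sigma}$.

\subsubsection*{Control applications (Section~\ref{sec:control})}
We consider fully actuated piecewise-affine systems of fixed order, with position constraints, smooth costs, and random switching costs.
At a fixed noise level, a list of mode sequences whose expected size is polynomial in the horizon contains an optimal one for every feasible initial state.

\subsection{Related works}

To our knowledge, the literature has no polynomial bound for an exact algorithm on a comparable class of GCS of unbounded dimension.

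\subsubsection*{Search in graphs of convex sets}
The algorithms in~\cite{ixg,gcsstar} alternate graph search and convex optimization.
The closest to ours is GCS*~\cite{gcsstar}.
It observes that one must keep every path that is the cheapest way to reach some point, and it tests domination by sampling or by polyhedral containment.
We adopt the same principle, with a different test that allows us to bound the number of paths kept.
Pruning the pieces of a value function is also classical for switched systems~\cite{lincoln,zhang}.

\subsubsection*{Quadratic optimization with indicators}
For positive definite quadratic objectives with banded or otherwise sparse structure, there are approximation schemes~\cite{gomez}, exact pruning algorithms under additional conditions~\cite{bhathena}, and probabilistically exact convex formulations~\cite{fattahi}.
These exploit an exponential decay of the influence between distant variables, or runs of zero variables that decouple the problem.
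Neither is available in our setting, where the bounds on the influence are not even summable.

\subsubsection*{Smoothed analysis}
A standard route to exact algorithms for perturbed problems combines an accurate approximation algorithm with the isolation lemma~\cite{mvv,winners}.
It gives running times polynomial in $1/\sigma$, which Theorem~\ref{th:hard} rules out here unless $\mathrm{NP}=\mathrm{RP}$.
Our route is closer to the counting of Pareto optima~\cite{knapsack,moitra,brunsch}.
Those bounds are exponential in the number of objectives, whose analogue here is the dimension.
Two of our counting arguments use a change of measure that is familiar from the analysis of the perturbed leader~\cite{kalai}.
The third uses witnesses and deferred decisions, in the spirit of~\cite{moitra}.

\section{Problem statement}
\label{sec:statement}

Let $G:=(\cV,\cE)$ be a directed acyclic graph with source $s$ and target $t\neq s$, in which every vertex is reachable from $s$.
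Unless stated otherwise, a \emph{path} starts at $s$ and can end at any vertex.
The path with no edges is called \emph{trivial}.
We let $K$ be the largest number of edges in a path, and $\Delta\geq2$ be a bound on all indegrees and outdegrees.
As in~\cite{gcs}, each vertex $v$ has a nonempty compact convex set $\cX_v\subset\R^n$, and each edge $e$ has a proper closed convex length $\ell_e\geq0$.
In addition, each edge has a toll $w_e\in\R$.
Negative tolls cause no difficulty, since $G$ has no cycles.
All norms are Euclidean.

A \emph{trajectory} along a path $p$ is a choice of points $x_v\in\cX_v$ for the vertices of $p$.
Its cost is
\begin{equation}
\label{eq:cost}
\sum_{e=(u,v)\in p}\big(\ell_e(x_u,x_v)+w_e\big).
\end{equation}
We denote by $J_p(x)$ the least cost of a trajectory along $p$ that ends at $x$, and we let $J_p^\star:=\min_xJ_p(x)$.
These minima are attained by compactness.
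Computing $J_p^\star$ is a convex problem, which we call a \emph{path program}.
The value $J_p^\star$ is finite in all the settings of this paper.
The SPP in GCS asks for an $s$-$t$ path that minimizes $J_p^\star$.

\begin{definition}
The \emph{cost-to-come} of a vertex $v$ is $J_v(x):=\min_pJ_p(x)$, where $p$ ranges over the paths that end at $v$.
Such a path is \emph{essential} if $J_p(x)=J_v(x)<\infty$ for some $x\in\cX_v$.
\end{definition}

Every shortest path is essential.
This remains true if we add any cost or constraint on $x_t$, even one chosen after seeing the tolls.

\begin{assumption}
\label{as:smooth}
There are $D,\beta>0$ and $\alpha\in[1,2]$ such that the following holds.
Each set $\cX_v$ has diameter at most $D$.
For each edge $e=(u,v)$, the length $\ell_e$ is finite on $\cX_u\times\cX_v$ and
\begin{equation}
\label{eq:smooth}
\ell_e(y+z)+\ell_e(y-z)-2\ell_e(y)\leq\beta\|z\|^\alpha
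\quad\text{whenever } y\pm z\in\cX_u\times\cX_v.
\end{equation}
\end{assumption}

\begin{example}
\label{ex:lengths}
A length with $\beta$-Lipschitz gradient satisfies~\eqref{eq:smooth} with $\alpha=2$.
For more examples, note that the parallelogram law and concavity give
$$
\|b+d\|^\alpha+\|b-d\|^\alpha\leq2(\|b\|^2+\|d\|^2)^{\alpha/2}.
$$
The right-hand side is at most $2\|b\|^\alpha+2\|d\|^\alpha$.
Hence, for an orthogonal matrix $A_e$, the length $\|x_v-A_ex_u\|^\alpha$ satisfies~\eqref{eq:smooth} with $\beta=4$.
This covers the squared Euclidean distance.
For $\alpha=1$, the right-hand side is also at most $2\|b\|+\|d\|^2/\|b\|$.
Hence, if adjacent sets are at distance at least $\rho>0$, the Euclidean distance satisfies~\eqref{eq:smooth} with exponent $2$ and $\beta=2/\rho$.
\end{example}

We call $G$ \emph{layered of width $W$} if its vertices are partitioned into layers, the first being $\{s\}$, so that each edge goes from a layer to the next and at most $W$ edges leave each layer.

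\begin{assumption}
\label{as:noise}
The graph, the sets, and the lengths are deterministic.
The tolls are independent and, for some $\sigma>0$, one of the following holds.
Each case comes with a constant $\kappa\geq1$.
\begin{itemize}
\item[(a)] Each toll has a positive density whose logarithm is $(1/\sigma)$-Lipschitz, such as a Laplace or logistic density of scale $\sigma$. We let $\kappa:=1$.
\item[(b)] Each toll is Gaussian with variance $\sigma^2$. We let $\kappa:=\sqrt{2\ln\Delta}$.
\item[(c)] Each toll has a density bounded by $1/\sigma$, such as the uniform density on $[0,\sigma]$, and $G$ is layered of width $W$. We let $\kappa:=W$.
\end{itemize}
\end{assumption}

\begin{theorem}
\label{th:main}
Under Assumptions~\ref{as:smooth} and~\ref{as:noise}, define
$$
\lambda:=\frac{2\kappa\beta D^\alpha}{\sigma},
\qquad
\Lambda:=
\begin{cases}
K^\lambda & \text{if }\alpha=2,\\
\exp\big(\lambda K^{2-\alpha}/(2-\alpha)\big) & \text{if }\alpha<2.
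\end{cases}
$$
The expected number of nontrivial essential paths is at most $|\cE|\Lambda$.
For every value of the tolls, the algorithm of Section~\ref{sec:algorithm} returns a shortest path and a list that contains all the essential paths.
For each $\delta\in(0,1)$, with probability at least $1-\delta$ this list has at most $2|\cE|\Lambda/\delta$ elements and the algorithm solves at most $4\Delta(|\cE|\Lambda/\delta)^2$ path programs.
\end{theorem}

The dimension $n$ does not appear in these bounds.
The proof is completed in Section~\ref{sec:proof}, where we also show that it suffices to solve the path programs approximately.

\section{Complexity analysis}
\label{sec:complexity}

Random tolls do not by themselves make the problem easy.
For fixed $\alpha$, $\beta$, $D$, and $\kappa$, Theorem~\ref{th:main} gives a polynomial bound when $\sigma\geq K^{2-\alpha}$.
In this section we show that this exponent of $K$ cannot be lowered.

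Here we let $w_e:=\sigma\xi_e$, where the $\xi_e$ are independent and all standard Laplace, all standard Gaussian, or all uniform on $[0,1]$.
A \emph{diamond} consists of two branches, upper and lower, with two edges each and the same endpoints.
A chain of diamonds is layered with $\Delta=W=2$.
To \emph{flip} a diamond in a path is to take the other branch.
This changes the total toll by $\pm\sigma Y$, where $Y$ is distributed as $\xi_1+\xi_2-\xi_3-\xi_4$.
We call $\sigma|Y|$ the \emph{price} of the diamond.
The variable $Y$ has exponentially decaying tails and a continuous density that is positive at zero.
Thus there is an absolute constant $c>0$ such that $\Prob(|Y|>u)\leq e^{-cu}$ for all $u\geq0$.
The least price $\zeta$ among $B$ diamonds then satisfies
\begin{equation}
\label{eq:price}
\Prob(\zeta>\sigma u)\leq e^{-cBu},
\qquad
\Ex\zeta\leq\frac{\sigma}{cB}.
\end{equation}

We call a family of instances \emph{tractable} if a randomized algorithm, with access to the binary digits of the tolls, finds a shortest path in each instance with probability at least $1/2$, in time polynomial in the size of the deterministic data.

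\begin{theorem}
\label{th:hard}
Fix rationals $\alpha\in[1,2]$ and $\varepsilon>0$, and one of the three toll distributions above.
Consider layered graphs of width two whose sets are polytopes of diameter at most one, in arbitrary dimension.
Unless $\mathrm{NP}=\mathrm{RP}$, none of the following families is tractable:
\begin{itemize}
\item[(i)] lengths $\|x_v-A_ex_u\|^\alpha$, with $A_e$ diagonal and orthogonal, and $\sigma=K^{2-\alpha-\varepsilon}$;
\item[(ii)] lengths $\|x_v-x_u\|$ and $\sigma=K^{1/2-\varepsilon}$;
\item[(iii)] lengths $\|x_v-x_u\|^2$ and $\sigma=K^{-\varepsilon}$.
\end{itemize}
\end{theorem}

\begin{proof}
It is NP-complete to decide if a graph $H$, with $N$ vertices and $M$ edges, has a cut with at least $k\leq M$ edges~\cite{maxcut}.
We build a chain of $N$ blocks of $B$ diamonds, one block per vertex of $H$.
An $s$-$t$ path selects the vertices of $H$ in whose block it takes an odd number of upper branches.
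We call the path \emph{good} if these vertices define a cut with at least $k$ edges.
Below we choose the data so that, without tolls, good paths have cost zero and all the others have cost at least $\gamma$, where
\begin{equation}
\label{eq:gap}
100N\sigma/(cB)<\gamma.
\end{equation}

Let us see why this suffices.
By~\eqref{eq:price} and Markov's inequality, with probability at least $0.99$ the least prices of the $N$ blocks add up to less than $\gamma$.
Suppose that this happens and that the cut exists.
Starting from the path of least total toll, we obtain a good path by flipping the cheapest diamond in some of the blocks.
This raises the toll by less than $\gamma$, so every shortest path is good.
We can therefore sample the tolls, run the algorithm, and check its output.
Polynomially many digits of the tolls can be sampled in polynomial time with negligible statistical error.
This decides the cut problem with one-sided error and constant probability of success.

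(i) Let $a:=1/(2M)$, $\cC:=[-a,a]^M$, and $\cT:=\{x\in\cC:\mathbf 1^\top x\leq a(M-2k)\}$.
The coordinates are indexed by the edges of $H$.
Let the diagonal matrix $A_i$ negate the coordinates of the edges incident with vertex $i$.
We set $\cX_s:=\{a\mathbf 1\}$, $\cX_t:=\cT$, and $\cX_v:=\cC$ otherwise.
The first edge of each upper branch in block $i$ has matrix $A_i$, and all the other edges have the identity.

Let $A_p$ be the product of the matrices along $p$.
The vector $aA_p\mathbf 1$ equals $-a$ on the edges of the cut and $a$ elsewhere.
If $p$ is good, this vector is in $\cT$, and the trajectory with $x_v=A_ex_u$ has zero length.
Otherwise its distance from $\cT$ is at least $2a/\sqrt M\geq M^{-2}$.
Since the matrices are isometries, every trajectory along $p$ then has $\sum_e\|x_v-A_ex_u\|\geq M^{-2}$.
By H\"older's inequality we can take $\gamma:=K^{1-\alpha}M^{-4}$.
As $K=2NB$, condition~\eqref{eq:gap} reads $K^\varepsilon>200N^2M^4/c$, and it holds for a polynomially large $B$.

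(ii) We move the matrices into the sets.
Let $Q:=NB$ and $R:=\lceil\sqrt{Q+1}\rceil$.
Points are now tuples $x=(y_0,\ldots,y_Q)$ in the cube $\cC':=(\cC/R)^{Q+1}$, whose diameter is at most one.
Within $\cC'$, the source set requires $y_0=a\mathbf 1/R$ and the target set requires $y_Q\in\cT/R$.
If the $l$th diamond is in block $i$, its upper middle vertex requires $y_l=A_iy_{l-1}$ and its lower middle vertex requires $y_l=y_{l-1}$.
All the other sets are $\cC'$.

A good path admits a constant trajectory.
For any other path, take a trajectory and let $x^0,\ldots,x^{Q+1}$ be its points at the source, at the middle vertices, and at the target.
The component $y_l^l$ is the image of $y_{l-1}^l$ under the isometry chosen in diamond $l$, and $\|y_{l-1}^l-y_{l-1}^{l-1}\|\leq\|x^l-x^{l-1}\|$.
Therefore
$$
\sum_{l=1}^{Q+1}\|x^l-x^{l-1}\|\geq\|y_Q^{Q+1}-aA_p\mathbf 1/R\|\geq\frac1{RM^2}=:\gamma.
$$
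Since $R=O(\sqrt K)$, condition~\eqref{eq:gap} holds again for a polynomially large $B$.

(iii) We use the sets from (ii) with $B:=1$.
By the Cauchy--Schwarz inequality we can take $\gamma:=1/(2NR^2M^4)$.
We then append a sequence of vertices with set $\cC'$, the last of which is the new target.
This leaves the costs without tolls unchanged, and~\eqref{eq:gap} holds once $K$ is polynomially large.
\end{proof}

Case (ii) with $\varepsilon=1/2$ shows that, for the Euclidean distance, the separation of the sets in Example~\ref{ex:lengths} cannot simply be dropped.
The next example shows that Theorem~\ref{th:main} also requires a suitable algorithm: its bound fails for plain branch and bound on the MICP of~\cite{gcs}.

\begin{example}
\label{ex:bb}
On the real line, consider a gadget that goes from the set $\{0\}$ to either $\{1\}$ or $\{-1\}$, then to $[-1,1]$, and then to $\{0\}$.
We chain $K/3$ gadgets, with squared Euclidean lengths and fixed $\sigma$.
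Without tolls, either branch of a gadget costs $3/2$, while the relaxation of~\cite{gcs} attains cost $1$ by splitting the flow evenly.
Call a gadget \emph{close} if the tolls of its branches differ by at most $1/4$.
With high probability, the number $N$ of close gadgets is $\Omega(K)$.

Take a tree that proves optimality by branching on the flow variables.
Consider the $2^N$ paths that use the cheaper branch in every gadget that is not close.
If a leaf contains one of them and fixes the branch in $f$ close gadgets, its relaxation exceeds the optimal value by at most $f/4-3(N-f)/8$.
This must be nonnegative, so $f\geq3N/5$.
The leaf contains at most $2^{N-f}$ of these paths, and the tree has at least $2^{3N/5}$ leaves.
\end{example}

\section{Exchange of trajectories}
\label{sec:exchange}

Two trajectories through the same sets can trade their endpoints at a small cost, provided that the trade is spread over many edges.
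The gradual interpolation below is similar to the IMS localization of quadratic forms~\cite[Chapter~3]{cycon}, but it uses only convexity and~\eqref{eq:smooth}.

\begin{lemma}
\label{lem:exchange}
Let $j\geq1$, and let the sets $\cX_0,\ldots,\cX_j$ and the lengths $\ell_i$ on $\cX_{i-1}\times\cX_i$ satisfy Assumption~\ref{as:smooth}.
For any points $x_i,x_i'\in\cX_i$ there are points $y_i,y_i'\in\cX_i$ with $(y_0,y_j)=(x_0,x_j')$ and $(y_0',y_j')=(x_0',x_j)$ such that
$$
\sum_{i=1}^j\big(\ell_i(y_{i-1},y_i)+\ell_i(y_{i-1}',y_i')\big)
\leq
\sum_{i=1}^j\big(\ell_i(x_{i-1},x_i)+\ell_i(x_{i-1}',x_i')\big)
+\frac{2\beta D^\alpha}{(j+1)^{\alpha-1}}.
$$
\end{lemma}

\begin{proof}
Let $\bar x_i:=(x_i+x_i')/2$ and $d_i:=(x_i-x_i')/2$, so that $\|d_i\|\leq D/2$.
Given weights $\theta_i\in[-1,1]$ with $\theta_0=1$ and $\theta_j=-1$, we set $y_i:=\bar x_i+\theta_id_i$ and $y_i':=\bar x_i-\theta_id_i$.
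These points lie in $\cX_i$ and have the required endpoints.

Fix $i$, let $\bar x:=(\bar x_{i-1},\bar x_i)$, and define
$$
\varphi(z):=\ell_i(\bar x+z)+\ell_i(\bar x-z)-2\ell_i(\bar x)
$$
for $z\in[-d_{i-1},d_{i-1}]\times[-d_i,d_i]$.
This function is convex and even, and $0\leq\varphi(z)\leq\beta\|z\|^\alpha$.
Let $d^\pm:=(d_{i-1},\pm d_i)$, $\mu:=(\theta_{i-1}+\theta_i)/2$, and $\omega:=(\theta_{i-1}-\theta_i)/2$.
Note that $\|d^\pm\|\leq D/\sqrt2$ and $|\mu|+|\omega|\leq1$.
The exchange increases the total cost of edge $i$ by $\varphi(\mu d^++\omega d^-)-\varphi(d^+)$.
If $|\mu|<1$, convexity and evenness give
$$
\varphi(\mu d^++\omega d^-)\leq|\mu|\,\varphi(d^+)+(1-|\mu|)\,\varphi\Big(\frac{\omega}{1-|\mu|}d^-\Big).
$$
The increase is then at most
\begin{equation}
\label{eq:increase}
2^{-\alpha/2}\beta D^\alpha\,|\omega|^\alpha(1-|\mu|)^{1-\alpha}.
\end{equation}

For $j=1$ we have $\mu=0$ and $\omega=1$, and the lemma follows.
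For $j\geq2$, let $h:=\lfloor j/2\rfloor$ and
$$
\theta_i:=1-\frac{i(i+1)}{h(h+1)},\qquad\theta_{j-i}:=-\theta_i,\qquad i=0,\ldots,h.
$$
If $j$ is odd, the middle edge has $\mu=\omega=0$ and~\eqref{eq:increase} vanishes.
For $i=1,\ldots,h$, the $i$th edge from either end has $1-|\mu|=i^2/(h(h+1))$ and $\omega=i/(h(h+1))$.
Summing $|\omega|^\alpha(1-|\mu|)^{1-\alpha}$ over all the edges gives
$$
2\sum_{i=1}^h\frac{i^{2-\alpha}}{h(h+1)}\leq2(h+1)^{1-\alpha}\leq2^\alpha(j+1)^{1-\alpha},
$$
where we used $h+1\geq(j+1)/2$.
The total increase is at most $2^{\alpha/2}\beta D^\alpha(j+1)^{1-\alpha}$, and $2^{\alpha/2}\leq2$.
\end{proof}

We number the edges of a path $p$ backwards as $e_0(p),e_1(p),\ldots$, so that $e_0(p)$ is the last.
For distinct paths $p$ and $q$ that end at the same vertex, the \emph{overlap} $j(p,q)$ is the number of edges in their longest common final segment.
Since both paths start at $s$ and $G$ is acyclic, each has more than $j:=j(p,q)$ edges.
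The edges $e_j(p)$ and $e_j(q)$ are different and enter the same vertex.
Consequently,
\begin{equation}
\label{eq:private}
e_{j(p,q)}(p)\notin q.
\end{equation}

\begin{definition}
Given an integer $m\geq1$, a sequence of \emph{margins} is a sequence $g_m\geq g_{m+1}\geq\cdots>0$.
The margins are \emph{valid} if any two distinct paths with overlap $j\geq m$ satisfy
\begin{equation}
\label{eq:valid}
J_q(x)-J_q^\star\leq J_p(x)-J_p^\star+g_j\quad\text{for all }x.
\end{equation}
\end{definition}

The case $m>1$ is needed only in Section~\ref{sec:control}.

\begin{proposition}
\label{prop:valid}
Under Assumption~\ref{as:smooth}, the margins $g_j:=2\beta D^\alpha(j+1)^{1-\alpha}$ are valid with $m=1$.
\end{proposition}

\begin{proof}
Take a trajectory along $p$ that ends at $x$ and has cost $J_p(x)$, and one along $q$ of cost $J_q^\star$.
We apply Lemma~\ref{lem:exchange} to their last $j$ edges and leave the earlier points unchanged.
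This gives a trajectory along $q$ that ends at $x$, and some trajectory along $p$.
The tolls are unaffected.
Hence $J_q(x)+J_p^\star\leq J_p(x)+J_q^\star+g_j$.
\end{proof}

\section{Algorithm}
\label{sec:algorithm}

Inequality~\eqref{eq:valid} reduces the comparison of two functions on $\R^n$ to the comparison of their minima.

\begin{definition}
Given a sequence of margins, a path $q$ \emph{dominates} a path $p\neq q$ if the two end at the same vertex, have overlap $j\geq m$, and satisfy $J_q^\star+g_j<J_p^\star$.
\end{definition}

If the margins are valid and $q$ dominates $p$, then $J_q(x)<J_p(x)$ wherever $J_p(x)$ is finite.
Thus essential paths are undominated.

Our algorithm builds a list $\cL_v$ of paths for each vertex $v$.
The list $\cL_s$ contains the trivial path.
The other vertices are processed in topological order, as follows.
\begin{enumerate}
\item For each edge $(u,v)$, extend every path in $\cL_u$ by this edge. These are the \emph{candidates} at $v$.
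\item For each candidate $p$, each vertex $u\neq v$ of $p$, and each path in $\cL_u$, form the \emph{rerouting} of $p$ that follows this path up to $u$ and then follows $p$.
\item Put $p$ in $\cL_v$ if none of its reroutings dominates it.
\end{enumerate}
The output consists of the lists and of a path in $\cL_t$ that minimizes $J_p^\star$.
The algorithm does not need to know the distribution of the tolls.

Note that a rerouting need not be a candidate.
Including these extra comparisons is what guarantees that the paths we keep are undominated among all the paths in the graph.

\begin{proposition}
\label{prop:algorithm}
Assume that the margins are valid.
The lists contain every essential path and no dominated path.
In particular, the algorithm returns a shortest path.
It solves at most $\Delta L^2$ path programs, where $L:=\sum_v|\cL_v|$.
\end{proposition}

\begin{proof}
We use the following observation.
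Suppose that a trajectory of finite cost along $p$ visits the point $x_u$, and that the part of $p$ up to $u$ is not essential.
Then another path reaches $x_u$ at a strictly smaller cost.
Since $G$ is acyclic, this path followed by the part of $p$ after $u$ is again a path.
It has a strictly cheaper trajectory with the same endpoint.

It follows that every initial segment of an essential path is essential.
By induction along the topological order, every nontrivial essential path is a candidate.
Being undominated, it is kept.

Now let a candidate $p$ be dominated by $q$, with overlap $j$.
Let $u$ be the first vertex of their common final segment.
Among the paths that end with this segment, let $q'$ minimize $J_{q'}^\star$.
By the observation, the part of $q'$ up to $u$ is essential, and hence it is in $\cL_u$.
Thus $q'$ is a rerouting of $p$.
We have $J_{q'}^\star+g_j\leq J_q^\star+g_j<J_p^\star$, so $q'\neq p$.
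Since $j(p,q')\geq j$ and the margins are nonincreasing, $q'$ dominates $p$, and $p$ is discarded.

Finally, there are at most $\Delta L$ candidates.
Each has at most $L$ reroutings, which include the candidate itself.
\end{proof}

\section{Analysis of the algorithm}
\label{sec:analysis}

It remains to count the undominated paths.
The geometry plays no role in this step.
We only use the fact that $J_p^\star$ is a deterministic number plus the sum of the tolls along $p$.
In particular, distinct paths have distinct values $J_p^\star$ almost surely.

We partition the nontrivial paths into \emph{classes} according to their last $m$ edges.
A path with fewer than $m$ edges forms a class by itself.
Two distinct paths in a class have overlap at least $m$.

\begin{theorem}
\label{th:count}
Let Assumption~\ref{as:noise} hold.
For a deterministic sequence of margins, let $\Gamma:=\sum_{j=m}^{K-1}g_j$.
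The expected number of undominated paths in each class is at most $\exp(\kappa\Gamma/\sigma)$.
\end{theorem}

In the next two subsections we fix a class $\cP$, which we can assume to have at least two paths.

\subsection{Log-Lipschitz and Gaussian tolls}

For $p\in\cP$, let $\cO_p\subseteq\R^{\cE}$ be the set of toll vectors for which $p$ minimizes $J_p^\star$ over $\cP$.
These sets partition $\R^\cE$ up to a null set.
We define the \emph{discount} $g^p\in\R^\cE$ to be $g_j$ on the edge $e_j(p)$, for all $j\geq m$ for which this edge exists, and zero elsewhere.

\begin{lemma}
\label{lem:discount}
If $p\in\cP$ is undominated for the tolls $w$, then $w-g^p\in\cO_p$.
\end{lemma}

\begin{proof}
Let $q\in\cP$ be another path, with overlap $j$.
For the tolls $w$ we have $J_p^\star-J_q^\star\leq g_j$.
The discount lowers this difference by the sum of $g_e^p$ over the edges $e$ that are in $p$ and not in $q$.
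By~\eqref{eq:private}, this sum is at least $g_j$.
\end{proof}

Let $f$ be the joint density of the tolls.
By Lemma~\ref{lem:discount}, the expected number of undominated paths in $\cP$ is at most
\begin{equation}
\label{eq:shift}
\sum_{p\in\cP}\int_{\cO_p}f(w+g^p)\,dw
\leq\Ex\max_{p\in\cP}\frac{f(w+g^p)}{f(w)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:count} in case (a)]
The ratio in~\eqref{eq:shift} is at most $\exp(\sum_eg_e^p/\sigma)\leq\exp(\Gamma/\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:count} in case (b)]
We absorb the means of the tolls into the deterministic costs.
We also prepend to all the paths a common sequence of $K$ dummy edges, with independent centered Gaussian tolls of variance $\sigma^2$.
We let $g^p$ equal $g_j$ on $e_j(p)$ for $m\leq j\leq K-1$, and zero elsewhere.
The dummy tolls cancel in every comparison, so Lemma~\ref{lem:discount} and~\eqref{eq:shift} still hold.
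Now all the discounts have the same norm $\nu$.
The right-hand side of~\eqref{eq:shift} equals
$$
e^{-\nu^2/(2\sigma^2)}\,\Ex e^{Z/\sigma^2},
\qquad Z:=\max_{p\in\cP}\big(-w^\top g^p\big).
$$
The function $Z$ is $\nu$-Lipschitz in $w$.
Gaussian concentration~\cite[Theorem~5.5]{blm} gives $\Ex e^{\theta(Z-\Ex Z)}\leq e^{\theta^2\sigma^2\nu^2/2}$ for all $\theta$.
Taking $\theta=1/\sigma^2$, we see that the quantity above is at most $\exp(\Ex Z/\sigma^2)$.

To bound $\Ex Z$, we reset $g_K:=0$ and sum by parts:
$$
w^\top g^p=\sum_{j=m}^{K-1}(g_j-g_{j+1})S_j(p),
\qquad S_j(p):=\sum_{i=m}^jw_{e_i(p)}.
$$
Let $k:=j-m+1$.
As $p$ ranges over $\cP$, the sum $S_j(p)$ ranges over at most $\Delta^k$ centered Gaussian variables of variance $k\sigma^2$.
The maximum of $N$ such variables has expectation at most $\sigma\sqrt{2k\ln N}$~\cite[Section~2.5]{blm}.
Hence $\Ex\max_p(-S_j(p))\leq\kappa\sigma k$, and
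$$
\Ex Z\leq\kappa\sigma\sum_{j=m}^{K-1}(g_j-g_{j+1})(j-m+1)=\kappa\sigma\Gamma.
$$
This gives the bound $\exp(\kappa\Gamma/\sigma)$.
\end{proof}

\subsection{Tolls with bounded density}

In case (c) the discounted tolls can leave the support of $f$, and we need a different argument.
We identify each undominated path through a sequence of edges, and we bound the probability of each sequence by a volume.

\begin{proof}[Proof of Theorem~\ref{th:count} in case (c)]
Let $\cF$ be the set of the edges $e_j(p)$ with $p\in\cP$ and $j\geq m$.
Since $G$ is layered, the index $j$ depends only on the edge $e\in\cF$, and we can write $g_e:=g_j$.
We have $\sum_{e\in\cF}g_e\leq W\Gamma$.
We discard the null event that two paths have equal cost.
If $S\subseteq\cF$ is contained in some path of $\cP$, we let $p_S$ be the cheapest such path and $C(S)$ be its cost.

Let $p\in\cP$ be undominated.
Starting from $S_0:=\emptyset$, we repeat the following step as long as $p_{S_{i-1}}\neq p$.
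With $j:=j(p,p_{S_{i-1}})$, we set $f_i:=e_j(p)$ and $S_i:=S_{i-1}\cup\{f_i\}$.
By~\eqref{eq:private}, the edge $f_i$ is not in $p_{S_{i-1}}$, and hence not in $S_{i-1}$.
The process then stops after some number $d\geq0$ of steps, with $p=p_{S_d}$.
Since $p$ is undominated, we have
\begin{equation}
\label{eq:witness}
f_i\notin p_{S_{i-1}}
\quad\text{and}\quad
C(S_d)-C(S_{i-1})\leq g_{f_i},
\qquad i=1,\ldots,d.
\end{equation}
The sequence $(f_1,\ldots,f_d)$ determines $p$.
It is then enough to sum the probability of~\eqref{eq:witness} over all the sequences of distinct edges of $\cF$ that lie on a common path of $\cP$.

Fix such a sequence, and let $S_i:=\{f_1,\ldots,f_i\}$.
Let $C_i'$ be the least cost of a path in $\cP$ that contains $S_{i-1}$ and avoids $f_i$.
If there is no such path,~\eqref{eq:witness} is impossible.
Otherwise we define $r_i:=C(S_i)-C_i'$ and $R_i:=r_i+\cdots+r_d$.
The tolls in $S_{i-1}$ cancel in $r_i$.
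Hence $r_i$ equals $w_{f_i}$ plus a function of the tolls outside $S_i$.
We condition on the tolls outside $S_d$, and we reveal $w_{f_d},\ldots,w_{f_1}$ in this order.
This reveals $r_d,\ldots,r_1$ one at a time, each with conditional density at most $1/\sigma$.
Thus $(r_1,\ldots,r_d)$ has density at most $\sigma^{-d}$.
So does $(R_1,\ldots,R_d)$, which is its image under a linear map of determinant one.

On the event~\eqref{eq:witness} we have $C_i'=C(S_{i-1})$.
Therefore $r_i\geq0$ and $R_i=C(S_d)-C(S_{i-1})\leq g_{f_i}$.
The probability of this event is at most $\sigma^{-d}$ times the volume of
$$
\{R\in\R^d:R_1\geq\cdots\geq R_d\geq0,\ R_i\leq g_{f_i}\text{ for all }i\}.
$$
Let us label the coordinate $R_i$ with the edge $f_i$.
As the sequence ranges over the orderings of a fixed set $S$, these regions tile the box $\prod_{e\in S}[0,g_e]$.
The expected number of undominated paths is then at most
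$$
\sum_{S\subseteq\cF}\prod_{e\in S}\frac{g_e}\sigma
=\prod_{e\in\cF}\Big(1+\frac{g_e}\sigma\Big)
\leq\exp(W\Gamma/\sigma),
$$
as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

\begin{proof}
We run the algorithm with the margins from Proposition~\ref{prop:valid}.
Since $m=1$, there are $|\cE|$ classes.
We have $\Gamma\leq2\beta D^\alpha\int_1^Ku^{1-\alpha}du$, and hence $\exp(\kappa\Gamma/\sigma)\leq\Lambda$.
By Theorem~\ref{th:count}, the number $U$ of nontrivial undominated paths has expectation at most $|\cE|\Lambda$.
This bounds the expected number of nontrivial essential paths.
By Proposition~\ref{prop:algorithm}, the output is correct and $L\leq U+1$.
By Markov's inequality, $L\leq2|\cE|\Lambda/\delta$ with probability at least $1-\delta$.
The number of path programs is at most $\Delta L^2$.
\end{proof}

\begin{remark}
\label{rem:precision}
Suppose that each value $J_p^\star$ is computed with error at most $\eta$, and that the tests use the margins $g_j+2\eta$.
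Then only dominated paths are discarded.
Moreover, the proof of Proposition~\ref{prop:algorithm} shows that the paths we keep are undominated for the margins $g_j+4\eta$.
If $\eta\leq\sigma/(4\kappa K)$, this multiplies $\Lambda$ by at most $e$.

The returned path is within $2\eta$ of the optimum.
If it is not optimal, it has an edge such that the best $s$-$t$ path through this edge exceeds the best one avoiding it by an amount in $[0,2\eta]$.
All the densities in Assumption~\ref{as:noise} are bounded by $1/\sigma$, so this happens with probability at most $2\eta|\cE|/\sigma$.
This is the isolation argument of~\cite{mvv}.
Thus the accuracy $\eta:=\delta\sigma/(4\kappa|\cE|)$ is enough to find the exact shortest path, with additional failure probability at most $\delta$.
A polynomial bound in Theorem~\ref{th:main} is therefore a polynomial bound on the running time whenever path programs can be solved to this accuracy in polynomial time.
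\end{remark}

Our lists also give a formulation with no relaxation gap.

\begin{corollary}
\label{cor:hull}
In the setting of Theorem~\ref{th:main}, with probability at least $1-\delta$ the algorithm yields an MICP formulation of the epigraph of $J_t$ that is made of at most $2|\cE|\Lambda/\delta$ homogenized path programs.
Its convex relaxation projects onto the convex hull of this epigraph.
\end{corollary}

\begin{proof}
The epigraph of $J_t$ is the union of the epigraphs of $J_p$ for $p\in\cL_t$.
These functions are closed and convex, with domain $\cX_t$.
We use the disjunctive formulation of~\cite{ceria}.
Let $\tilde J_p(z,y):=yJ_p(z/y)$ for $y>0$, let $\tilde J_p(0,0):=0$, and let $\tilde J_p$ be infinite elsewhere.
A point $(x,\gamma)$ is a convex combination of one point from each epigraph if and only if there are $z_p$ and $y_p\geq0$ with
$$
\sum_{p\in\cL_t}y_p=1,\qquad\sum_{p\in\cL_t}z_p=x,\qquad\sum_{p\in\cL_t}\tilde J_p(z_p,y_p)\leq\gamma.
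$$
Requiring $y_p\in\{0,1\}$ gives the union itself.
\end{proof}

\subsection{Growth of the exponent}

For $\alpha=2$, the degree of our polynomial bound is $\lambda$.
The next result shows that no bound on the number of essential paths can have degree $o(\sqrt\lambda)$.

\begin{proposition}
\label{prop:lower}
There is a constant $c'>0$ with the following property.
Let $r\geq1$ be an integer, and let the tolls be as in Section~\ref{sec:complexity} with $\sigma:=c'/r^2$.
There are chains of diamonds with $\alpha=2$, $\beta=4$, $D=\sqrt2$, and arbitrarily large $K$, in which the expected number of essential paths is at least $(K/(4r))^{r/2}$.
\end{proposition}

\begin{proof}
From source to target, the chain consists of stages $h=H,H-1,\ldots,1$.
Stage $h$ has $r$ blocks of $2^h$ diamonds.
Fewer than $4r2^h$ edges separate the start of stage $h$ from the target.
Each block is assigned one bit of a string $b\in\{0,1\}^{rH}$.
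An $s$-$t$ path $p$ defines the string $b(p)$ that records the parity of the number of upper branches in each block.

We work in the standard simplex with one vertex $u_b$ per string $b$.
The lengths are $\|x_v-A_ex_u\|^2$.
On the first edge of an upper branch, $A_e$ is the permutation of the points $u_b$ that flips the bit of the block.
On the other edges it is the identity.
At the start of stage $h$, the set is the face spanned by the points $u_b$ whose bits in the stages $1,\ldots,h$ are zero.
All the other sets are the whole simplex.

If $b(p)=b$, the path $p$ reaches $u_b$ with zero length.
Otherwise, let $h$ be the smallest stage in which the two strings differ.
The matrices along $p$ map the face at the start of stage $h$ to points whose coordinate $b$ is zero.
These points are at distance at least one from $u_b$.
By the Cauchy--Schwarz inequality, reaching $u_b$ along $p$ then requires length greater than $1/(4r2^h)$.

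Let $\theta:=(\ln4)/c$ and $c':=1/(8\theta)$.
By~\eqref{eq:price}, with probability at least $(3/4)^{rH}$ every block of every stage $i$ has a diamond of price at most $\theta\sigma2^{-i}$.
On this event, we can correct all the wrong bits of $p$ with an additional toll of at most
$$
\sum_{i\geq h}r\theta\sigma2^{-i}=\frac1{4r2^h}.
$$
Hence every path that is optimal for $u_b$ has $b(p)=b$, and there are at least $2^{rH}$ essential paths.
The expectation is at least $(3/2)^{rH}\geq(2^H)^{r/2}\geq(K/(4r))^{r/2}$.
\end{proof}

\section{Control applications}
\label{sec:control}

In~\cite{gcs}, the dynamics of a piecewise-affine system is enforced through lengths that take the value $\infty$, which Assumption~\ref{as:smooth} excludes.
If instead violations of the dynamics carry a quadratic penalty, as in state estimation with Gaussian process noise, and the stage costs are smooth, then Theorem~\ref{th:main} applies directly.
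Here we show that the dynamics can be enforced exactly if the system is fully actuated.

Consider a system of order $r\geq1$, with position $q_\tau\in\R^n$, control $a_\tau\in\R^n$, and a finite set $\cN$ of at least two modes.
Using mode $\nu$ at time $\tau$ requires
$$
q_\tau\in\cQ_\nu,\qquad
q_{\tau+r}=\sum_{i=0}^{r-1}A_{\nu,i}q_{\tau+i}+B_\nu a_\tau+c_\nu.
$$
The sets $\cQ_\nu$ are nonempty, compact, and convex, with diameter at most $D$.
The matrices $B_\nu$ are invertible, and there are no other constraints along the trajectory.
We can then eliminate the control and write the stage cost as $\gamma_\nu(q_\tau,\ldots,q_{\tau+r})$.
We assume that this function is nonnegative and convex, with $\beta$-Lipschitz gradient.

The goal is to steer the state $(q_\tau,\ldots,q_{\tau+r-1})$ from a given initial value to zero in $T\geq r$ steps.
We minimize the sum of the stage costs and of the switching costs.
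The latter consist of one toll for each time and each pair of consecutive modes (equal or not), and one toll for each choice of the last mode.
The double integrator in the experiments of~\cite{gcs} has this form with $r=2$, once its velocity and force limits are replaced by smooth penalties and switching costs are added.

\begin{theorem}
\label{th:control}
Let the switching costs satisfy Assumption~\ref{as:noise}, with $\Delta:=|\cN|$ and $W:=|\cN|^2$, and define
$$
P:=|\cN|^{2r}\,T^{3\kappa r^3\beta D^2/\sigma}.
$$
The expected number of mode sequences that are optimal for some feasible initial state is at most $P$.
The algorithm of Section~\ref{sec:algorithm} computes a list that contains all of them.
With probability at least $1-\delta$, it solves at most $4|\cN|(TP/\delta)^2$ path programs.
\end{theorem}

\begin{proof}
We use a layered graph like the one in~\cite{gcs}, directed backwards in time.
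The source is the final state, and the other vertices are the pairs $(\tau,\nu)$ with $0\leq\tau<T$.
No target is needed.
The point at $(\tau,\nu)$ is the state $(q_\tau,\ldots,q_{\tau+r-1})$.
It lies in $\cQ_\nu\times\cQ^{r-1}$, where $\cQ$ is the convex hull of the origin and of all the sets $\cQ_\nu$.
An edge entering $(\tau,\nu)$ has length $\gamma_\nu$ if its two points agree on their common positions, and infinite length otherwise.
Every path has finite cost $J_p^\star$.
A mode sequence that is optimal for some initial state is an essential path that ends at time zero.

We claim that the margins $g_j:=3r^3\beta D^2/(j+1)$ are valid with $m:=2r-1$.
Take two paths that end at time $\tau$ and have overlap $j\geq m$.
They use the same modes at the times $\tau,\ldots,\tau+j$.
Starting from $q_\tau$, we group the positions into $b:=\lfloor(j+1)/r\rfloor\geq2$ consecutive blocks of size $r$.
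Each block ranges over a product of sets $\cQ_\nu$, which is the same for both paths and has diameter at most $\sqrt rD$.
For each block but the last, its $r$ stage costs depend only on this block and the next.
Their sum satisfies~\eqref{eq:smooth} with exponent $2$ and constant $r\beta$.
The remaining stage costs depend only on the last block and on later positions.

Lemma~\ref{lem:exchange}, applied to these blocks, exchanges the first blocks of two trajectories and keeps their last blocks in place.
The additional cost is at most $2r^2\beta D^2/b$.
This is at most $g_j$, since $b\geq2(j+1)/(3r)$.
The first block is the endpoint of the trajectory, so~\eqref{eq:valid} follows as in Proposition~\ref{prop:valid} when $J_p(x)$ is finite.
It is trivial otherwise.

For these margins, $\Gamma\leq3r^3\beta D^2\ln T$.
At most $|\cN|^{2r}$ classes end at each time.
By Theorem~\ref{th:count}, the expected number of undominated paths that end at each time is at most $P$.
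Proposition~\ref{prop:algorithm} and Markov's inequality complete the proof.
\end{proof}

The list is computed once, before the initial state is known.
For any feasible initial state, a globally optimal control is then found by solving one convex program per listed sequence, in place of one for each of the $|\cN|^T$ possible sequences.

\section{Conclusions}
\label{sec:conclusions}

We have shown that, for acyclic graphs with smooth lengths and a fixed level of random tolls, the SPP in GCS can be solved exactly with polynomially many convex programs with high probability, in any dimension.
Assuming $\mathrm{NP}\neq\mathrm{RP}$, we have also determined the noise scale that tractability requires for each degree of smoothness, up to a factor $K^\varepsilon$.

These guarantees concern the perturbed instance.
They do not cover graphs with cycles or general constraints on the edges, and they are of practical size only if $\beta D^2/\sigma$ is moderate.
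Two questions remain open.
The first is the exact exponent of the number of essential paths, which lies between the orders $\sqrt\lambda$ and $\lambda$.
The second is whether a single shortest path can be found with a polynomial bound whose degree does not depend on $\lambda$.
By Proposition~\ref{prop:lower}, the expected number of essential paths admits no such bound.

\end{document}
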